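\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ie}{\emph{i.e.}}

\begin{document}
\title{Hierarchies of Repair Sets in Binary Linear Codes Without Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a non-degenerate binary linear code without replication, every symbol is known to lie in an atom of the lattice of cyclic flats, which is a repair set for one erasure. We ask how many levels of failure tolerance must exist between this atom and the whole code. We prove that if such a code has minimum distance $d\geq 10$, then it is covered by three coatoms of the lattice, each of local distance larger than $d/10$. It follows that the number of levels guaranteed to every symbol is $\Theta(\log d)$. We also show that every symbol of such a code of dimension $k$ can be repaired from at most $k-\log_2 d+6$ others, which is optimal up to the additive constant. Our main tool is a dichotomy: a binary linear code has either a well separated triple of codewords summing to zero, or a basis of almost disjoint codewords.
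\end{abstract}

\section{Introduction}

A distributed storage system has to survive many simultaneous failures, while most of its repairs concern only a few nodes. Locally repairable codes (LRCs) exploit this by placing every symbol in a repair set of small rank \cite{gopalan12,prakash12}. Codes with hierarchical locality \cite{sasidharan15} place every symbol in a chain of repair sets, so that the cost of a repair grows gradually with the number of failures. Such chains are normally built into the code by design \cite{sasidharan15,ballentine18,haymaker23}.

Grezet, Freij-Hollanti, Westerb\"ack, Olmez and Hollanti \cite{grezet17} found that, over the binary field, one level comes for free. In a non-degenerate binary linear code without replication, every symbol belongs to an atom of the lattice of cyclic flats, and this atom has local distance $2$. In this paper, we ask what lies between the atom and the whole code. If the code has minimum distance $d$, must \emph{every} symbol also have repair sets of intermediate distances, and how many? A priori, some symbol might lie in no repair set of distance $3$ and less than full rank, however large $d$ is.

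Our main result, Theorem~\ref{thm:three}, rules this out. If a non-degenerate binary linear $(n,k,d)$-code has no replication and $d\geq10$, then three cyclic flats of rank $k-1$ and distance larger than $d/10$ cover all of its symbols. Consequently, every such code has hierarchical locality with $\lfloor\log_{10}d\rfloor$ levels (Theorem~\ref{thm:hlrc}). The number of nested repair sets with distinct distances that can be guaranteed to every symbol lies between $\log_{10}(5d)$ and $\lceil\log_2 d\rceil$ (Theorem~\ref{thm:depth}). These statements come from a structure theorem, Theorem~\ref{thm:structure}, in which replication is allowed.

We also sharpen the lowest level of the hierarchy. For the same codes, the bound on the rank of the atom in \cite{grezet17} is $k$. In Section~\ref{sec:single} we obtain $k-\log_2 d+6$, and in Section~\ref{sec:examples} we show that this is optimal up to the additive constant.

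The closest earlier tool is Griesmer's residual code \cite{griesmer60}. Puncturing the support of a minimum weight codeword leaves a hyperplane of distance at least $d/2$. Chains of residual codes were studied via cyclic flats in \cite{freij19} and used to bound LRCs in \cite{grezet18}. However, the punctured symbols cannot be chosen, so such a chain serves only some of the symbols. This restriction is real: we show in Section~\ref{sec:examples} that the bound $d/2$ is false for a prescribed symbol. Complete hierarchies have been determined for particular families, such as punctured simplex codes \cite{grezet19}. For arbitrary binary codes without replication, we know of no earlier result giving every symbol a repair set of less than full rank and distance greater than $2$.

Two special cases have relatives in graph theory. For cut spaces, Theorem~\ref{thm:three} is a partition theorem of the kind studied in \cite{thomassen83,stiebitz96,krone25}, where better constants are known for partitions into two parts. For cycle spaces, Theorem~\ref{thm:structure} is analogous to the theorem of Fujiwara and Papasoglu \cite{fujiwara23} that a geodesic space without fat theta curves is quasi-isometric to a cactus, and we borrow the word ``theta'' from that setting. Davies \emph{et al.} \cite{davies25} found unavoidable minors of cosimple representable matroids of large girth. The hypothesis there is dual to ours, but repair sets require restrictions rather than minors.

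\section{Preliminaries on Repair Sets and Residual Codes}

Throughout, $C$ is a binary linear $(n,k,d)$-code with $k\geq1$ and coordinate set $E$. Its matroid is $M=(E,\rho)$, where $\rho(X)=\dim(C|X)$. We write $d_X$ for the minimum distance of $C|X$, with $d_X=\infty$ if $\rho(X)=0$.

As in \cite{grezet17}, $C$ is \emph{non-degenerate} if $d\geq2$ and its generator matrix has no zero column. Let $\mu(C)$ be the largest number of equal nonzero columns in this matrix. The code is \emph{without replication} if $\mu(C)=1$.

\subsection{Repair sets and cyclic flats}

Let $C$ be non-degenerate. A \emph{repair set} is a nonempty set $X\subseteq E$ with $d_X\geq2$. Any $d_X-1$ erasures in $X$ can be repaired from $\rho(X)$ other symbols of $X$. A \emph{flat} is a set to which no symbol can be added without increasing the rank. Replacing $X$ by the smallest flat containing it preserves the rank and does not decrease the distance, so it is enough to consider repair sets that are flats. These, together with the empty set, are exactly the \emph{cyclic flats} of $M$. They form a lattice $\ZZ(M)$ under inclusion.

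If $C$ is without replication and $X$ is a repair set, then $C|X$ is again non-degenerate and without replication. If $X$ is also a flat, then the cyclic flats of $M|X$ are the cyclic flats of $M$ contained in $X$. This will allow us to argue recursively.

\begin{proposition}[{\cite[Lemmas 2--4]{grezet17}}]
\label{prop:atom}
Let $C$ be non-degenerate and without replication, and let $e\in E$. Then a shortest circuit containing $e$ is an atom of $\ZZ(M)$, and it has distance $2$.
\end{proposition}

\begin{definition}[\cite{sasidharan15}]
The code $C$ has \emph{hierarchical locality} $[(r_1,\delta_1),\ldots,(r_h,\delta_h)]$ if every symbol lies in a set $X$ such that $\rho(X)\leq r_1$, $d_X\geq\delta_1$ and, when $h>1$, the code $C|X$ has hierarchical locality $[(r_2,\delta_2),\ldots,(r_h,\delta_h)]$.
\end{definition}

Here the $\delta_i$ are only lower bounds. To count levels whose failure tolerances really differ, we use the following notion.

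\begin{definition}
The \emph{depth} of a symbol $e$ is the largest $h$ for which there are cyclic flats $e\in Z_1\subsetneq\cdots\subsetneq Z_h\subseteq E$ with $d_{Z_1}<\cdots<d_{Z_h}$.
\end{definition}

\subsection{Residual distances and thetas}

We identify codewords with their supports, so that $a+b$ is the symmetric difference of $a$ and $b$. For all $s,c\in C$,
\begin{equation}
\label{eq:identity}
|s|+|s+c|=|c|+2|s\setminus c|.
\end{equation}
For a subcode $D\subseteq C$, let $Z(D)$ be the flat of coordinates on which all words of $D$ vanish. The \emph{residual distance} of $D$ is
\[
\gamma(D)=\min\{|s\cap Z(D)| : s\in C\setminus D\},
\]
with $\gamma(C)=\infty$. If $\gamma(D)\geq1$, then $D$ is the kernel of the restriction to $Z(D)$, and hence
\begin{equation}
\label{eq:flat}
\rho(Z(D))=k-\dim D,\qquad d_{Z(D)}=\gamma(D).
\end{equation}
For a nonzero codeword $c$, we write $Z(c)$ and $\gamma(c)$ when $D=\{0,c\}$. Thus $\gamma(c)$ is the minimum of $|s\setminus c|$ over all codewords $s\notin\{0,c\}$. The next lemma is immediate from \eqref{eq:identity}.

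\begin{lemma}[\cite{griesmer60}]
\label{lemma:griesmer}
If $c\in C$ has weight $d$, then $\gamma(c)\geq d/2$.
\end{lemma}

To serve a given symbol $e$, we need a codeword of large residual distance that avoids $e$. No symbol lies in each of three codewords summing to zero, which suggests the following definition.

\begin{definition}
Let $\delta\geq1$ be an integer. A two-dimensional subcode $D=\{0,a,b,a+b\}$ is a \emph{theta of width $\delta$} if
\[
\min\{|a\cap b|,\ |a\setminus b|,\ |b\setminus a|,\ \gamma(D)\}\geq\delta .
\]
We let $\theta(C)$ be the largest width of a theta in $C$, and put $\theta(C)=0$ if there is none.
\end{definition}

\begin{lemma}
\label{lemma:theta}
If $D$ is a theta of width $\delta$, then $\gamma(c)\geq\delta$ for each nonzero $c\in D$. The three flats $Z(c)$ cover $E$, and any two of them intersect in $Z(D)$.
\end{lemma}

\begin{proof}
If $s\notin D$, then $|s\setminus c|\geq\gamma(D)$. If $s\in D\setminus\{0,c\}$, then $s\setminus c$ is one of $a\cap b$, $a\setminus b$ and $b\setminus a$. Finally, each coordinate lies in either none or exactly two of $a$, $b$ and $a+b$.
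\end{proof}

\section{Structure of codes without wide thetas}
\label{sec:structure}

In this section we show that a code with no wide theta is close to a direct sum of repetition codes. We first decompose every codeword into almost disjoint words of large residual distance. Then we prove that, in the absence of a wide theta, these words have small pairwise intersections, and finally that they form a basis. The code is allowed to be degenerate and to have replication.

For a set $U$ of codewords, we write
\[
\sigma(U)=\sum_{s\in U}s,\qquad \ex(U)=\sum_{s\in U}|s|-|\sigma(U)|,
\]
and call $\ex(U)$ the \emph{excess} of $U$. If $n_x(U)$ denotes the number of words of $U$ containing $x$, then
\begin{equation}
\label{eq:excess}
\ex(U)=2\sum_{x\in E}\lfloor n_x(U)/2\rfloor .
\end{equation}

\subsection{Decomposition into firm codewords}

For $\tau=0$, the following lemma is the usual decomposition of a codeword into disjoint minimal codewords.

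\begin{lemma}
\label{lemma:decomp}
Let $\tau\geq0$ and $d>2\tau$. Then every nonzero $c\in C$ equals $\sigma(U)$ for a set $U$ of nonzero codewords such that $\gamma(s)>\tau$ for all $s\in U$, and
\begin{equation}
\label{eq:decomp}
\sum_{s\in U}(|s|-2\tau)\leq|c|-2\tau .
\end{equation}
Moreover, some $s\in U$ satisfies $|s\setminus c|\leq2\tau$.
\end{lemma}

\begin{proof}
We use induction on $|c|$. If $\gamma(c)>\tau$, take $U=\{c\}$. Otherwise there is a codeword $a\notin\{0,c\}$ with $|a\setminus c|\leq\tau$, and \eqref{eq:identity} gives
\[
(|a|-2\tau)+(|a+c|-2\tau)\leq|c|-2\tau .
\]
Both terms on the left are positive, so $a$ and $a+c$ have smaller weight than $c$. We take for $U$ the symmetric difference of the sets obtained for these two words.

Every coordinate of $c$ lies in some word of $U$. Hence
\[
\sum_{s\in U}|s\setminus c|\leq\ex(U)\leq2\tau(|U|-1),
\]
which proves the last claim.
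\end{proof}

Fix an integer $t\geq0$. We call a nonzero codeword $a$ \emph{firm} if $\gamma(a)>2t$.

\begin{lemma}
\label{lemma:overlap}
Assume that $d>4t$ and $\theta(C)\leq t$. Then
\begin{enumerate}
\item every firm codeword $a$ has $\gamma(a)\geq d-t$;
\item distinct firm codewords $a,b$ satisfy $|a\cap b|\leq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $k\geq2$. Let $a$ be firm and $C'=C|Z(a)$. By \eqref{eq:flat}, the code $C'$ has minimum distance $\gamma(a)>2t$, and each of its words has two preimages in $C$, differing by $a$. Denote residual distances in $C'$ by $\gamma'$.

We claim that every nonzero $u\in C'$ with $\gamma'(u)>t$ has a preimage $\hat u$ with $|\hat u\cap a|\leq t$. Indeed, let $v$ be either preimage, and let $D$ be spanned by $a$ and $v$. Then $\gamma(D)=\gamma'(u)>t$ and $|v\setminus a|=|u|>t$. Since $D$ is not a theta of width $t+1$, one of the sets $v\cap a$ and $a\setminus v=(v+a)\cap a$ has size at most $t$. This proves the claim.

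For 1), let $u$ have minimum weight in $C'$. Lemma~\ref{lemma:griesmer} gives $\gamma'(u)\geq\gamma(a)/2>t$. By the claim,
\[
\gamma(a)=|u|\geq|\hat u|-t\geq d-t .
\]

For 2), note that $b\setminus a$ is a nonzero word of $C'$. Lemma~\ref{lemma:decomp}, applied in $C'$ with $\tau=t$, gives a nonzero $u\in C'$ with $\gamma'(u)>t$ and $|u\setminus b|\leq2t$. By the claim, and by 1) applied to $b$,
\[
|\hat u\setminus b|\leq|\hat u\cap a|+|u\setminus b|\leq3t<d-t\leq\gamma(b).
\]
As $\hat u\neq0$, this forces $\hat u=b$. Hence $|a\cap b|\leq t$.
\end{proof}

\subsection{Independence of the firm codewords}

Small pairwise intersections alone do not imply independence, as the vertex cuts of a simple graph show. We will combine them with Lemma~\ref{lemma:decomp}. In a lightest relation among firm words, every set of at most half the weight must have small excess, whereas a random such set has large excess.

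\begin{lemma}
\label{lemma:independent}
Assume that $d\geq10t$ and $\theta(C)\leq t$. Then the firm codewords are linearly independent.
\end{lemma}

\begin{proof}
Since $d\geq1$, we have $d>4t$. Thus $w(s)=|s|-4t$ is positive for every nonzero codeword. Put $w(U)=\sum_{s\in U}w(s)$. Call a nonempty set $R$ of firm words a \emph{relation} if $\sigma(R)=0$. Suppose that a relation exists, and choose one with $w(R)$ minimum. It has $m\geq3$ elements.

We first show that every nonempty $U\subseteq R$ with $w(U)\leq w(R)/2$ satisfies
\begin{equation}
\label{eq:half}
\ex(U)\leq4t(|U|-1).
\end{equation}
By minimality, $\sigma(U)\neq0$. Lemma~\ref{lemma:decomp} with $\tau=2t$ gives a set $U'$ of firm words with $\sigma(U')=\sigma(U)$ and $w(U')\leq|\sigma(U)|-4t$. If $w(U')<w(U)$, then the symmetric difference of $U$ and $U'$ is a relation of weight less than $2w(U)\leq w(R)$, which is impossible. Hence $w(U)\leq|\sigma(U)|-4t$, and this is \eqref{eq:half}.

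Next, we define a multigraph on the vertex set $R$. Each coordinate lies in an even number of words of $R$. Split these words into pairs arbitrarily, and add one edge for each pair. The vertex $s$ then has degree $|s|\geq d$. By Lemma~\ref{lemma:overlap}, any two vertices are joined by at most $t$ edges. If $\varepsilon(U)$ is the number of edges with both ends in $U$, then \eqref{eq:excess} gives $\ex(U)\geq2\varepsilon(U)$.

Write $R=\{s_1,\ldots,s_m\}$ with $w(s_1)\geq\cdots\geq w(s_m)$. We form a random set $U$ by independent fair choices. We leave out $s_1$ and take exactly one word from each of the pairs $\{s_2,s_3\},\{s_4,s_5\},\ldots$ If $m$ is even, we also take the unpaired word $s_m$ with probability $1/2$. In every outcome, $U$ is nonempty and
\[
w(U)\leq w(s_2)+w(s_4)+\cdots\leq w(R)/2,
\]
so \eqref{eq:half} applies. Moreover, $\EE|U|=(m-1)/2$.

For $i\geq2$, at least $d-2t$ edges at $s_i$ lead neither to $s_1$ nor to the word paired with $s_i$. Each of them has both ends in $U$ with probability $1/4$. Taking expectations in \eqref{eq:half}, we get
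\[
\frac{(m-1)(d-2t)}{4}\leq\EE[2\varepsilon(U)]\leq2t(m-1)-4t,
\]
\ie, $(m-1)(d-10t)\leq-16t$. This contradicts $d\geq10t$ if $t\geq1$, and $d\geq1$ if $t=0$.
\end{proof}

We can now state the structure theorem.

\begin{theorem}
\label{thm:structure}
Let $C$ be a binary linear $(n,k,d)$-code, and let $t$ be an integer with $0\leq t\leq d/10$. If $C$ has no theta of width $t+1$, then it has a basis $B$ such that
\begin{enumerate}
\item $|a\cap b|\leq t$ for all distinct $a,b\in B$;
\item $\ex(U)\leq4t(|U|-1)$ for all nonempty $U\subseteq B$;
\item some word of $B$ has at least $d-8t$ coordinates that lie in no other word of $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B$ be the set of firm words. It spans $C$ by Lemma~\ref{lemma:decomp} with $\tau=2t$, and is independent by Lemma~\ref{lemma:independent}. Lemma~\ref{lemma:overlap} gives 1). Since $B$ is a basis, the set provided by Lemma~\ref{lemma:decomp} for the word $\sigma(U)$ is $U$ itself, and \eqref{eq:decomp} gives 2).

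For 3), let $U$ be a uniformly random subset of $B$, and write $n_x=n_x(B)$. If $n_x\geq1$, then $n_x(U)$ has mean $n_x/2$ and is odd with probability $1/2$. As $\ex(U)\leq4t|U|$ in every outcome,
\[
\sum_{x:\,n_x\geq1}\frac{n_x-1}{2}=\EE[\ex(U)]\leq2tk .
\]
For $n_x\geq2$ we have $n_x\leq2(n_x-1)$, so $\sum_{x:\,n_x\geq2}n_x\leq8tk$. Therefore one of the $k$ words of $B$ has at most $8t$ coordinates with $n_x\geq2$.
\end{proof}

The theorem characterizes codes without wide thetas up to a constant factor. Indeed, suppose that a basis $B$ satisfies 2). As at the end of the proof of Lemma~\ref{lemma:decomp}, every nonzero word outside $B$ then has residual distance at most $4t$. Every theta contains such a word, so $\theta(C)\leq4t$ by Lemma~\ref{lemma:theta}.

\begin{corollary}
\label{cor:bound}
Every binary linear $(n,k,d)$-code satisfies
\[
d\leq\max\{10\,\theta(C)-1,\ 8\,\theta(C)+\mu(C)\}.
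\]
\end{corollary}

\begin{proof}
If $d\geq10\,\theta(C)$, apply Theorem~\ref{thm:structure} with $t=\theta(C)$. In the generator matrix with rows $B$, the coordinates in 3) have equal nonzero columns.
\end{proof}

\section{Depth of the hierarchy of repair sets}
\label{sec:depth}

We now return to storage codes. Excluding replication turns Corollary~\ref{cor:bound} into a statement about the top of $\ZZ(M)$, which we then apply recursively.

\begin{theorem}
\label{thm:three}
Let $C$ be a non-degenerate binary linear $(n,k,d)$-code without replication, with $d\geq10$. Then there are three cyclic flats $H_1,H_2,H_3$ of rank $k-1$ such that
\[
H_1\cup H_2\cup H_3=E\quad\text{and}\quad d_{H_i}>d/10 .
\]
Any two of them intersect in the same cyclic flat $F$, which has rank $k-2$ and $d_F>d/10$.
\end{theorem}

\begin{proof}
Since $\mu(C)=1$, Corollary~\ref{cor:bound} first shows that $\theta(C)\geq1$, and then that $d\leq10\,\theta(C)-1$. Thus $C$ has a theta $D$ of width larger than $d/10\geq1$. Let $F=Z(D)$, and let $H_1,H_2,H_3$ be the flats $Z(c)$ for nonzero $c\in D$. The claims follow from Lemma~\ref{lemma:theta} and \eqref{eq:flat}. The four flats are cyclic because their distances are at least $2$.
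\end{proof}

\begin{theorem}
\label{thm:hlrc}
Let $C$ be a non-degenerate binary linear $(n,k,d)$-code without replication.
\begin{enumerate}
\item If $h=\lfloor\log_{10}d\rfloor\geq1$, then $C$ has hierarchical locality $[(r_1,\delta_1),\ldots,(r_h,\delta_h)]$ with
\[
r_i=k-i,\qquad\delta_i=\lfloor d/10^i\rfloor+1,
\]
using at most $3^i$ repair sets at level $i$.
\item For $2\leq\delta\leq d$, every symbol lies in a cyclic flat $Z$ with $d_Z\geq\delta$ and
\[
\rho(Z)=k-\left\lfloor\log_{10}\frac{d}{\delta-1}\right\rfloor .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E$ be the only set at level $0$. Suppose that $i<h$ and that $Z$ is a cyclic flat at level $i$, of rank $k-i$ and distance at least $d/10^i\geq10$. Theorem~\ref{thm:three}, applied to $C|Z$, covers $Z$ by three cyclic flats of rank $k-i-1$ and distance larger than $d/10^{i+1}$. We place these at level $i+1$. This proves 1).

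For 2), take a set containing the symbol at level $i=\lfloor\log_{10}(d/(\delta-1))\rfloor$. If $i=0$, it has distance $d\geq\delta$. Otherwise its distance is larger than $d/10^i\geq\delta-1$.
\end{proof}

The next theorem answers the question from the introduction up to a constant factor. It also shows that no range of failure tolerances is skipped.

\begin{theorem}
\label{thm:depth}
Let $C$ be a non-degenerate binary linear $(n,k,d)$-code without replication. For every symbol $e$, there are cyclic flats $E=Z_0\supsetneq\cdots\supsetneq Z_m\ni e$ with $d_{Z_m}=2$ and
\[
d_{Z_i}/10<d_{Z_{i+1}}<d_{Z_i}\quad\text{for }0\leq i<m .
\]
Hence, for $d\geq2$, the smallest depth $h(d)$ of a symbol in any such code of distance at least $d$ satisfies
\[
\log_{10}(5d)\leq h(d)\leq\lceil\log_2d\rceil .
\]
\end{theorem}

\begin{proof}
Suppose that $Z_i$ has been chosen and $d_{Z_i}\geq3$. If $d_{Z_i}<20$, let $Z_{i+1}$ be an atom with $e\in Z_{i+1}\subseteq Z_i$, as given by Proposition~\ref{prop:atom} for $C|Z_i$. Otherwise, choose an inclusion-minimal cyclic flat $Y$ with $e\in Y\subseteq Z_i$ and $d_Y\geq d_{Z_i}$. Theorem~\ref{thm:three}, applied to $C|Y$, gives a cyclic flat $Z_{i+1}\subsetneq Y$ containing $e$, of distance larger than $d_{Z_i}/10$. By the minimality of $Y$, this distance is less than $d_{Z_i}$.

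The process stops at distance $2$. Then $d\leq2\cdot10^m$, so the depth of $e$ is at least $m+1\geq\log_{10}(5d)$.

For the upper bound, take the simplex code of distance $2^j$ with $j=\lceil\log_2d\rceil$. Its restrictions to nonempty flats are simplex codes, so its nonempty cyclic flats only have the distances $2,4,\ldots,2^j$.
\end{proof}

In storage terms, the repair of any symbol can start in $Z_m$ and move up the chain as further failures are discovered. Each step increases the local distance by a factor of less than ten. As the sets are nested, all symbols downloaded so far belong to the new repair set.

\section{Improving the locality for $\delta=2$}
\label{sec:single}

For a single erasure, Theorem~\ref{thm:hlrc} saves about $\log_{10}d$ in the rank. The aim of this section is to reach the optimal base $2$. We do this by comparing two estimates for a Cayley graph, one on its degree and one on its spectral gap.

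Let $S$ be a spanning set of nonzero vectors in a binary vector space $V$. We write $\|v\|_S$ for the least number of elements of $S$ summing to $v$. The next lemma is a weak form of a bound of Lev \cite{lev03}. We include a proof because we need the statement about cosets.

\begin{lemma}
\label{lemma:cosets}
Let $x_1,\ldots,x_r\in S$ satisfy $\|x_1+\cdots+x_r\|_S=r\geq1$, and let $Q$ be their span. Then the $x_i$ form a basis of $Q$, and $\|\cdot\|_S$ is the Hamming weight on $Q$ in this basis. Every coset of $Q$ contains at most $2r$ elements of $S\cup\{0\}$. In particular,
\[
|S|+1\leq2r\,2^{\dim V-r}.
\]
\end{lemma}

\begin{proof}
A shorter expression for a subsum of the $x_i$ would shorten the whole sum. This proves the first assertion. Choose $g$ with $r<2^g\leq2r$, and map $Q$ linearly to $\F_2^g$ by sending the $x_i$ to distinct nonzero vectors. The kernel $W$ has index at most $2r$ in $Q$, and $\|y\|_S\geq3$ for all nonzero $y\in W$. Therefore the elements of $S\cup\{0\}$ are distinct modulo $W$.
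\end{proof}

\begin{theorem}
\label{thm:single}
Let $C$ be a non-degenerate binary linear $(n,k,d)$-code without replication. Then every symbol lies in an atom of $\ZZ(M)$ of rank at most $k-\log_2d+6$.
\end{theorem}

\begin{proof}
Identify $E$ with the set of columns of a generator matrix, in $V=\F_2^k$. Fix $e\in E$. The set $S=E\setminus\{e\}$ spans $V$, because $d\geq2$. Put $r=\|e\|_S$ and $j=k-r$. By Proposition~\ref{prop:atom}, $e$ lies in an atom of rank $r$. It is therefore enough to prove that $d\leq50\cdot2^j$.

Let $Q$ be the span of a shortest expression for $e$. Let $\bar S$ be the set of nonzero images of $S$ in $V/Q$, and let $L$ be the maximum of $\|\cdot\|_{\bar S}$ on $V/Q$, with $L=0$ if $j=0$.

Assume first that $L>\frac25\sqrt r$. The set $S\cup\{0\}$ has $n$ elements and meets $|\bar S|+1$ cosets of $Q$. Applying Lemma~\ref{lemma:cosets} in $V$ and in $V/Q$, we obtain
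\[
n\leq2r\cdot2L\,2^{j-L}<25L^32^{j-L}\leq100\cdot2^j,
\]
since $L^3\leq4\cdot2^L$ for all positive integers $L$. The average weight of a nonzero codeword is $n2^{k-1}/(2^k-1)$, and $n\leq2^k-1$. Hence $d\leq(n+1)/2\leq50\cdot2^j$.

Assume now that $L\leq\frac25\sqrt r$, and let $f(v)=\|v\|_S$ for a uniformly random $v\in V$. Every coset of $Q$ contains a vector $v_0$ with $f(v_0)\leq L$, and then
\[
|f(v_0+y)-f(y)|\leq L\quad\text{for all }y\in Q .
\]
The Hamming weight on $Q$ has standard deviation $\sqrt r/2$. Thus, on each coset, $f$ has standard deviation at least $\sqrt r/2-L\geq\sqrt r/10$. It follows that $\Var(f)\geq r/100$.

We now use the standard spectral gap estimate. Every nontrivial character $\chi$ of $V$ equals $-1$ on at least $d-1$ elements of $S$. By Parseval's identity,
\begin{align*}
|S|&\geq\sum_{x\in S}\EE\big[(f(v+x)-f(v))^2\big]\\
&=4\sum_{\chi\neq1}\hat f(\chi)^2\,|\{x\in S:\chi(x)=-1\}|\\
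&\geq4(d-1)\Var(f)\geq(d-1)r/25 .
\end{align*}
Lemma~\ref{lemma:cosets} gives $|S|<2r\,2^j$, so $d-1<50\cdot2^j$.
\end{proof}

Applying Theorems~\ref{thm:hlrc} and~\ref{thm:single} inside each repair set of an LRC extends the two-level hierarchy of \cite[Corollary~1]{grezet17}.

\begin{corollary}
Let $C$ be a non-degenerate binary linear code without replication, in which every symbol lies in a repair set of rank at most $\ell$ and distance at least $\delta\geq2$. Then $C$ has hierarchical locality with first level $(\ell,\delta)$ and further levels
\[
(\ell-i,\ \lfloor\delta/10^i\rfloor+1),\qquad1\leq i\leq\lfloor\log_{10}\delta\rfloor .
\]
Moreover, any single erasure can be repaired from at most $\ell-\log_2\delta+6$ other symbols.
\end{corollary}

\section{Comparison with residual chains}
\label{sec:examples}

This section examines how far our bounds can be improved. We begin with the role of replication and with the constant in Theorem~\ref{thm:three}.

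\begin{example}
Take $d-1$ copies of each of the columns $(1,0)$ and $(0,1)$, and one column $e=(1,1)$, where $d\geq2$. This code has distance $d$, and $E$ is the only cyclic flat containing $e$. Hence, if replication is allowed, a symbol can have depth $1$ for every $d$.
\end{example}

\begin{example}
\label{ex:simplex}
In a simplex code of dimension $k\geq3$ and distance $d$, every flat of rank $k-2$ has distance $d/4$, and no two proper flats cover $E$. Thus, three flats are needed in Theorem~\ref{thm:three}, and the bound on $d_F$ cannot exceed $d/4$.
\end{example}

Next, we show that the saving in rank can be only logarithmic, however large the dimension is.

\begin{proposition}
\label{prop:cosets}
Let $j\geq1$ and $k\geq j+2$. There is a non-degenerate binary linear code without replication, of dimension $k$ and distance $d=2^j+1$, with a symbol $e$ such that every set $X\ni e$ with $d_X\geq\delta\geq2$ has
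\[
\rho(X)\geq k-\log_2\frac{d-1}{\delta-1}.
\]
\end{proposition}

\begin{proof}
Let $p=k-j$, and let $u_1,\ldots,u_p$ be the standard basis of $\F_2^p$. In $\F_2^p\oplus\F_2^j$, take as columns all $(u_i,y)$, all $(0,y)$ with $y\neq0$, and $e=(u_1+\cdots+u_p,0)$.

A linear functional that is nonzero on the second summand gives a word of weight at least $(p+1)2^{j-1}\geq2^j+1$. The first $p$ coordinate functionals give words of weight $2^j+1$, and sums of two or more of them have weight at least $2^{j+1}$. Hence $d=2^j+1$.

For $i\leq p$, the $i$th coordinate functional is nonzero at $e$. So $X$ contains at least $\delta-1$ columns $(u_i,y)$ for each $i$. The span of $X$ therefore projects onto the first summand and contains at least $\delta-1$ vectors of the second. This gives $\rho(X)\geq p+\log_2(\delta-1)$.
\end{proof}

With $\delta=2$, this shows that Theorem~\ref{thm:single} is optimal up to the additive constant. For general $\delta$, it shows that the saving in Theorem~\ref{thm:hlrc} has the right order of growth.

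It remains to compare Theorem~\ref{thm:three} with Lemma~\ref{lemma:griesmer}. One might expect every symbol to lie in a hyperplane of distance at least $d/2$. The following proposition shows that this fails by an unbounded amount.

\begin{proposition}
\label{prop:bent}
For every even $m\geq4$, there is a non-degenerate binary linear $(2^m+1,m+2,d)$-code without replication, where $d=2^{m-1}-2^{m/2-1}+1$, with a symbol $e$ such that every flat $X\neq E$ containing $e$ has
\[
d_X\leq\frac{d+1}{2}-\sqrt{\frac d8}.
\]
\end{proposition}

\begin{proof}
Put $N=2^m$, and let $f$ be a bent function on $\F_2^m$ \cite{rothaus76}, for instance $x_1x_2+\cdots+x_{m-1}x_m$. Thus
\[
W(g)=\sum_{x}(-1)^{f(x)+g(x)}=\pm\sqrt N
\]
for every affine function $g$. On $E=\F_2^m\cup\{e\}$, consider the code consisting of the words $(g,0)$ and $(f+g,1)$ with $g$ affine. Its columns $(1,x,f(x))$ and $(0,0,1)$ are distinct and nonzero, and its distance is $d=N/2-\sqrt N/2+1$.

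A flat $X\neq E$ containing $e$ is the common zero set of some nonzero words $(g,0)$. Hence $X=A\cup\{e\}$, where $A$ is empty or a proper affine subspace. Suppose that $A$ is the zero set of a nonconstant affine function $g_0$. Then, for all affine $g$,
\[
\sum_{x\in A}(-1)^{f(x)+g(x)}=\frac{W(g)+W(g+g_0)}{2}\in\{0,\pm\sqrt N\}.
\]
These sums do not all vanish, since a nonzero function has a nonzero Fourier coefficient. Replacing $g$ by $g+1$ if necessary, one of them equals $\sqrt N$. The word $(f+g,1)$ then shows that
\begin{equation}
\label{eq:bent}
d_X\leq N/4-\sqrt N/2+1 .
\end{equation}
If $2\leq|A|\leq N/4$, an affine function that is nonconstant on $A$ gives $d_X\leq N/8$. If $|A|\leq1$, then $d_X=1$. As $N\geq16$, inequality \eqref{eq:bent} holds in all cases. Its right-hand side is $(d+1)/2-\sqrt N/4$, and $N\geq2d$.
\end{proof}

For $m=4$ we obtain a $(17,6,7)$-code. It has a residual code of distance at least $4$, but one of its symbols lies in no proper flat of distance greater than $3$.

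\section{Conclusion}

We have shown that, in a non-degenerate binary linear code of distance $d$ without replication, every symbol has a hierarchy of repair sets of depth at least $\log_{10}(5d)$, and that this order of growth is optimal. We have also determined, up to an additive constant, the locality for one erasure that is forced by the dimension and the distance.

We have not determined the best constants for several erasures. In particular, for $d<20$, Theorem~\ref{thm:three} guarantees no local distance beyond $2$. For large $d$, the fraction of $d$ that can be guaranteed lies between $1/10$ and $1/4$ for the width of a theta, and between $1/10$ and $1/2$ for a hyperplane through a prescribed symbol. It remains open whether rank $k-\log_2(d/\delta)+O(1)$ is attainable for every local distance $\delta$, and whether similar hierarchies exist over every fixed finite field.

\begin{thebibliography}{99}

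\bibitem{gopalan12}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{prakash12}
N.~Prakash, G.~M. Kamath, V.~Lalitha, and P.~V. Kumar, ``Optimal linear codes with a local-error-correction property,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{sasidharan15}
B.~Sasidharan, G.~K. Agarwal, and P.~V. Kumar, ``Codes with hierarchical locality,'' arXiv:1501.06683, 2015.

\bibitem{ballentine18}
S.~Ballentine, A.~Barg, and S.~Vl\u{a}du\c{t}, ``Codes with hierarchical locality from covering maps of curves,'' arXiv:1807.05473, 2018.

\bibitem{haymaker23}
K.~Haymaker, B.~Malmskog, and G.~L. Matthews, ``Algebraic hierarchical locally recoverable codes with nested affine subspace recovery,'' arXiv:2310.20533, 2023.

\bibitem{grezet17}
M.~Grezet, R.~Freij-Hollanti, T.~Westerb\"ack, O.~Olmez, and C.~Hollanti, ``Bounds on binary locally repairable codes tolerating multiple erasures,'' arXiv:1709.05801, 2017.

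\bibitem{griesmer60}
J.~H. Griesmer, ``A bound for error-correcting codes,'' \emph{IBM J. Res. Develop.}, vol.~4, 1960.

\bibitem{freij19}
R.~Freij-Hollanti, M.~Grezet, C.~Hollanti, and T.~Westerb\"ack, ``Cyclic flats of binary matroids,'' arXiv:1906.10936, 2019.

\bibitem{grezet18}
M.~Grezet, R.~Freij-Hollanti, T.~Westerb\"ack, and C.~Hollanti, ``Alphabet-dependent bounds for linear locally repairable codes based on residual codes,'' arXiv:1810.08510, 2018.

\bibitem{grezet19}
M.~Grezet and C.~Hollanti, ``The complete hierarchical locality of the punctured simplex code,'' arXiv:1901.03149, 2019.

\bibitem{thomassen83}
C.~Thomassen, ``Graph decomposition with constraints on the connectivity and minimum degree,'' \emph{J. Graph Theory}, vol.~7, 1983.

\bibitem{stiebitz96}
M.~Stiebitz, ``Decomposing graphs under degree constraints,'' \emph{J. Graph Theory}, vol.~23, 1996.

\bibitem{krone25}
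M.~Krone, ``Sufficient minimum degree conditions for the existence of highly connected or edge-connected subgraphs,'' arXiv:2508.07997, 2025.

\bibitem{fujiwara23}
K.~Fujiwara and P.~Papasoglu, ``A coarse-geometry characterization of cacti,'' arXiv:2305.08512, 2023.

\bibitem{davies25}
J.~Davies, M.~Hatzel, K.~Knauer, R.~McCarty, and T.~Ueckerdt, ``Girth in $GF(q)$-representable matroids,'' arXiv:2504.21797, 2025.

\bibitem{lev03}
V.~F. Lev, ``Generating binary spaces,'' \emph{J. Combin. Theory Ser. A}, vol.~102, 2003.

\bibitem{rothaus76}
O.~S. Rothaus, ``On `bent' functions,'' \emph{J. Combin. Theory Ser. A}, vol.~20, 1976.

\end{thebibliography}

\end{document}
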